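# Lower Bounds from Near-Sure-Success Options in Cost-Aware Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware cascading bandits, a learner lists some of $L$ options and pays to test them in order until one succeeds. Tamakoshi and Ito [2026] handle options that succeed with certainty by an algorithm, BC-CC-UCBv2, that certifies the stopping boundary. They prove a logarithmic bound for each instance and leave its problem-independent regret open. We show that, for every fixed $L\ge2$, this regret is $\tilde\Theta(T^{1-1/(2L)})$, so their $\tilde O(\sqrt T)$ bounds cannot be extended to it. The obstruction is certification itself. Consider all algorithms that, once every uncertain option has been seen to fail, use a sure-success option prematurely at most $K$ times in expectation. For fixed $L$ and $4L+1\le K\le T$, their minimax regret is $\tilde\Theta(T/\sqrt{T^{1/L}+K})$. Certification is not needed for the logarithmic bound: the simpler CC-UCBv2 satisfies it on every instance, with constant 48 in place of 192. Our hard instances hide one option behind others that rarely fail. The same mechanism determines the minimax regret when the mean costs are known and the list may be switched only $S$ times. For fixed $L$ and $1\le S<L/2$, it is $\tilde\Theta(T^{1-1/\lceil L/S\rceil})$, while $3L^2$ switches suffice for $\tilde O(\sqrt T)$ regret at every horizon.

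## 1 Introduction

Cost-aware cascading bandits (CCB) [Zhou et al., 2018] describe repeated search in which every attempt must be paid for. In cellular handover, for instance, a device measures neighboring cells in a prescribed order and connects to the first acceptable one [Wang et al., 2019]. Option $i\in[L]$ succeeds with probability $\theta_i$ and costs $c_i$ on average. A fallback cell that never refuses is a *sure-success* option, and nothing listed behind it is observed.

Let $c^*$ be the smallest cost of such an option, or 1 if there is none. Tamakoshi and Ito [2026] identify the *boundary gap* $\Delta_i^*=c_i-c^*\theta_i$ as the relevant gap in this setting. Their algorithm BC-CC-UCBv2 puts a candidate fallback last. It keeps each option that has failed ahead of this candidate until confidence intervals justify removing it. Its regret is at most $\sum_{i:\Delta_i^*>0}192\log T/\Delta_i^*$ plus an instance-dependent constant.

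They state two limitations that motivate this work. This algorithm has no problem-independent bound, although their other two algorithms have regret $\tilde O(L\sqrt T)$. Also, their minimax lower bound stops every round at the first position, so it makes no use of the cascade.

In this work, we prove lower bounds that use the cascade, together with matching upper bounds. The worst-case regret of BC-CC-UCBv2 has exponent $1-1/(2L)$, and no algorithm with a comparable certification property has a smaller one (Theorems 1 and 2). Without certification, one existing algorithm has both the boundary-gap bound and the square-root bound (Theorem 3). We then consider lists that can be reconfigured only $S$ times and obtain a second family of exponents (Theorems 4–6). Table 1 summarizes the results.

**Table 1:** Regret bounds for fixed $L\ge2$. TI denotes Tamakoshi and Ito [2026]. Problem-dependent bounds omit terms that do not depend on $T$.

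| Algorithms | Mean costs | Problem independent | Problem dependent |
|---|---|---|---|
| BC-CC-UCBv2 | unknown | $\tilde\Theta(T^{1-1/(2L)})$ (Th. 1, 2) | $\sum 192\log T/\Delta_i^*$ (TI) |
| Best $K$-certifying, $4L+1\le K\le T$ | unknown | $\tilde\Theta(T/\sqrt{T^{1/L}+K})$ (Th. 1, 2) | – |
| CC-UCBv2 | unknown | $\tilde O(\sqrt T)$ (TI) | $\sum 48\log T/\Delta_i^*$ (Th. 3) |
| Best with $1\le S<L/2$ switches | known | $\tilde\Theta(T^{1-1/\lceil L/S\rceil})$ (Th. 4, 5) | – |
| Best with $3L^2$ switches | known | $\tilde O(\sqrt T)$ (Th. 6) | – |

To obtain the lower bounds, we use options that fail with a small positive probability. Detecting that a fallback is cheaper than its competitors by $\Delta$ takes about $\Delta^{-2}$ observations. Competitors with failure probability about $\Delta^2$ fail within that many observations, and a certifying algorithm then moves them ahead of the fallback. The fallback is now reached with probability about $\Delta^{2(L-1)}$. The mistake therefore lasts about $\Delta^{-2L}$ rounds, at a loss of $\Delta$ per round. A switching budget causes a similar problem, because a few lists cannot bring every option near the front.

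## 2 Related Literature

The closest work is Tamakoshi and Ito [2026], whose model, algorithms and boundary gap we use. Cascading feedback was introduced by Kveton et al. [2015], and costs were added by Zhou et al. [2018].

For unrestricted learners, related search problems have square-root regret. Liu et al. [2025] obtain $\tilde O(\sqrt{LT})$ for Pandora's box with known costs. Hu and Ghuge [2026] obtain this rate for strongly monotone stochastic optimization with bounded objectives. Degenne et al. [2018] study rare free observations, but their learner can always sample an arm directly. These works impose neither of our restrictions.

Asymmetric guarantees are known to be costly in multi-armed bandits (MAB). Lattimore [2015] shows that small worst-case regret against one arm forces large regret against another. Theorem 1 is a trade-off of this kind, in which the term $T^{1/L}$ comes from the cascade.

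In MAB with $L$ arms, $O(L\log\log T)$ switches suffice for near-minimax regret [Cesa-Bianchi et al., 2013]. For fixed $L$ and $S\ge1$, Simchi-Levi and Xu [2019] show that the minimax exponent with $S$ switches is $1/(2-2^{-\lfloor(S-1)/(L-1)\rfloor})$. This equals 1 for $S<L$ and exceeds $1/2$ for every $S$. Theorems 5 and 6 show that both features disappear in CCB with known costs.

We use three ideas from elsewhere. Lemma 1 is the prevailing-charge argument of Weber [1992]; see also Kleinberg et al. [2016]. Theorem 5 uses pessimism as in offline reinforcement learning [Jin et al., 2021]. The square-root recursion in Theorem 6 is the one behind the switching bound of Cesa-Bianchi et al. [2013].

## 3 Problem Setting

There are $L\ge2$ options. In round $t$, option $i$ has an outcome $X_{i,t}\sim\mathrm{Ber}(\theta_i)$ and a cost $Y_{i,t}\in[0,1]$ with mean $c_i$. These variables are independent, and their laws do not depend on $t$. Write $f_i:=1-\theta_i$. The learner chooses a list $I_t$ of distinct options, which are tested in order until one succeeds. It observes the outcomes and costs of the tested options. It pays these costs and earns 1 if there is a success.

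We regard every list as ending with an auxiliary option 0 with $\theta_0=c_0=1$, and write $\|$ for concatenation. Let $w_i(I)$ be the probability that list $I$ reaches option $i$, with $w_i(I)=0$ for unlisted options. The expected reward of $I$ is $1-\ell(I)$, where

$$\ell(I):=\sum_{i=0}^L w_i(I)c_i .$$

With $\ell^*:=\min_I\ell(I)$ and $\mathrm{reg}(I):=\ell(I)-\ell^*\le L+1$, the regret is $R_T:=\mathbb E\sum_{t\le T}\mathrm{reg}(I_t)$.

The *price* of option $i$ is $\pi_i:=c_i/\theta_i$, with $\pi_i:=\infty$ if $\theta_i=0$. The options with $\pi_i<1$, in increasing order of price, form an optimal list $I^*$ [Zhou et al., 2018]. As in the introduction, $c^*:=\min(\{1\}\cup\{c_i:\theta_i=1\})$ and $\Delta_i^*:=c_i-c^*\theta_i$.

Our lower bounds allow algorithms that randomize and know $T$. The notation $O(\cdot)$ hides absolute constants unless stated otherwise. In our results, $\tilde O$ and $\tilde\Theta$ refer to fixed $L$ and also hide powers of $\log T$.

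## 4 Analysis of Boundary Certification

### 4.1 Main Algorithmic Components

We recall two algorithms of Tamakoshi and Ito [2026]. As in their paper, each option has one initial observation. Let $N_{i,t}\le t$ count the observations of $i$ before round $t$, with sample means $\hat\theta_{i,t}$ and $\hat c_{i,t}$. Put $u_{i,t}:=\sqrt{1.5\log t/N_{i,t}}$ and

$$U_{i,t}:=\hat\theta_{i,t}+u_{i,t},\qquad L_{i,t}:=\max\{\hat c_{i,t}-u_{i,t},0\},\qquad V_{i,t}:=\min\{\hat c_{i,t}+u_{i,t},1\}.$$

For $t\ge2$, define the *optimistic price* $p_{i,t}:=L_{i,t}/U_{i,t}$. Our results do not depend on the first round or on tie-breaking.

**CC-UCBv2** lists the options with $p_{i,t}\le1$ in increasing order of $p_{i,t}$.

**BC-CC-UCBv2** splits the options into the set $\mathcal Z_t$ of those that have never failed and its complement $\mathcal A_t$. With $L_{0,t}=V_{0,t}:=1$, it computes

$$b_t\in\arg\min_{i\in\mathcal Z_t\cup\{0\}}L_{i,t},\qquad V_{*,t}:=\min_{i\in\mathcal Z_t\cup\{0\}}V_{i,t},\qquad P_t:=\{i\in\mathcal A_t:p_{i,t}\le V_{*,t}\}.$$

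It lists $P_t$ in increasing order of $p_{i,t}$, followed by $b_t$.

### 4.2 Certification and Its Minimax Regret

We define certification by what an algorithm guarantees, with no reference to how it is built.

**Definition 1 (Premature round).** *Round $t$ is premature if both of the following hold.*

1. *Every option with $\theta_i<1$ has been observed to fail before round $t$.*
2. *A sure-success option is tested in round $t$, while some option with $\Delta_i^*<0$ is not.*

*An algorithm is $K$-certifying if, on every instance, the expected number of premature rounds $t\le T$ is at most $K$.*

In a premature round, the learner resorts to the fallback before trying an option that is worth trying first.

**Theorem 1.** *Let $K\ge0$ and $m:=\lceil64L^2(T^{1/L}+K)\rceil$, and suppose that $4m\le T$. For every $K$-certifying algorithm, there is an instance on which*

$$R_T\ge\frac{T}{256L^2\sqrt m}.$$

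**Theorem 2.** *Let $T\ge2$.*

*(a) BC-CC-UCBv2 is $(4L+1)$-certifying, and $R_T=O(L^2T^{1-1/(2L)}\sqrt{\log T})$ on every instance.*

*(b) For $4L+1\le K\le T$, a $K$-certifying variant has $R_T=O(L^2T\sqrt{\log T/K})$ on every instance.*

For fixed $L$, the worst-case regret of BC-CC-UCBv2 is therefore $\tilde\Theta(T^{1-1/(2L)})$. This is already $\tilde\Theta(T^{3/4})$ for two options. In the hard instance, all positive boundary gaps have order $\Delta=T^{-1/(2L)}$. Hence the additive constant in Theorem 4 of Tamakoshi and Ito [2026] can be at least of order $\Delta^{-(2L-1)}$.

Taking the better of (a) and (b) gives the second row of Table 1. When $4m>T$ and $T$ is large, $K$ has order $T$. The lower bound is then the unrestricted $\Omega(\sqrt{LT})$ bound in their Theorem 5.

**Proof sketch.** The proofs are in Appendices B and C.

*Lower bound.* Among identical near-sure options, some option is the last to fail. We make it a sure-success option and perturb its cost. If it is slightly more expensive, certification keeps it behind all the others. Too few observations then arrive to reveal the case in which it is slightly cheaper.

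*Upper bound.* Beyond the usual estimation error, a round loses about $n^{-1/2}$ at most if the terminal candidate has $n$ observations, or if some failed option survived $n$ observations. An option with small $f_i$ slows learning by a factor $1/f_i$, but it fails within $n$ observations with probability at most $nf_i$. These factors cancel, so only about $n^L$ rounds satisfy neither condition.

### 4.3 Removing Certification: CC-UCBv2

**Theorem 3.** *On every instance, the regret of CC-UCBv2 satisfies*

$$R_T\le\sum_{i:\Delta_i^*>0}\frac{48\log T}{\Delta_i^*}+O(1),$$

*where the last term may depend on the instance but not on $T$.*

Tamakoshi and Ito [2026] prove this for CC-UCBv2 only when all $\theta_i<1$, with constant 72. By their Theorem 3, the same algorithm also has regret $\tilde O(L\sqrt T)$.

**Proof sketch.** An option with $\Delta_i^*>0$ is reachable only while its optimistic price is at most $c^*$, which gives the logarithmic term. Now take an option with $0<\pi_i\le c^*$ and few observations. Its optimistic price is below $c^*$ by a constant, so only a sure-success option with few observations can block it. Such blocking cannot last long. The details are in Appendix D.

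## 5 Limiting the Number of Switches

An algorithm *uses $S$ switches* if it always satisfies $|\{t<T:I_{t+1}\ne I_t\}|\le S$. In this section, the learner knows $T$ and the mean costs. It receives no initial observations, since generating them would itself use switches. With unknown costs, the instances with all $\theta_i=1$ form a MAB problem, in which the cascade gives no help.

### 5.1 Minimax Lower Bound

**Theorem 4.** *Let $1\le S<L$, $h:=\lceil L/S\rceil$ and $T\ge8^h$. For every algorithm that uses $S$ switches, there is an instance with all costs identically $1/2$ on which*

$$R_T\ge\frac{T^{1-1/h}}{32L^{3/2}}.$$

*Proof.* Let $\eta:=(4LT)^{-1/h}\le1/8$, and take the reference instance with all $f_i=\eta$. A run consists of at most $S+1$ segments on which the list is constant. The lists of the first $S$ segments put at most $S(h-1)<L$ options in their first $h-1$ positions. So there is an option $j$ for which the event $E$ that $j$ occupies none of these positions has probability at least $1/L$.

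Define two more instances by changing $f_j$ to $0$ and to $2\eta$. Couple the three runs by using the same random seed and the same uniform variables $\xi_{i,t}$, where option $i$ fails if $\xi_{i,t}<f_i$. Let $D$ be the event that the reference run tests $j$ at a position at least $h$ in some round with $\xi_{j,t}<2\eta$. Then $\mathbb P(D)\le2T\eta^h=1/(2L)$.

On $E\setminus D$, the three runs make the same observations during the first $S$ segments. They therefore play the same list in every round.

If $f_j=0$, then $\ell^*=1/2$, and a list not starting with $j$ has loss at least $1/2+\eta/2$. If $f_j=2\eta$, a list starting with $j$ has loss at least $1/2+\eta$, while $(i,j)$ has loss $1/2+\eta/2+2\eta^2\le1/2+3\eta/4$. So the two regrets of any list sum to at least $\eta/4$. As $\mathbb P(E\setminus D)\ge1/(2L)$, one of the two instances has $R_T\ge\eta T/(16L)$. Finally, $(4L)^{1/h}\le2\sqrt L$. ∎

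### 5.2 Matching the Lower Bound

Let $\Lambda:=\log(4LT^3)$. If option $i$ has $n_i$ observations with failure frequency $\hat f_i$, define

$$g_i:=\min\Big\{1,\big(\hat f_i^{1/2}+\sqrt{\Lambda/n_i}\big)^2\Big\},\tag{1}$$

with $g_i:=1$ if $n_i=0$. Put $h:=\max\{3,\lceil L/S\rceil\}$, $\varepsilon:=(\Lambda/T)^{1/h}$ and $M:=\lceil4\varepsilon T\rceil$. Index the options so that $c_1\le\dots\le c_L$, and cut them into at most $S$ consecutive nonempty blocks of size at most $h$.

The algorithm treats the blocks in order. Options of earlier blocks are *finished*, and their values $g_i$ are frozen. Let $a$ be the first option of the current block. The algorithm chooses a list $I$ of finished options that minimizes

$$\psi_a(I):=\sum_{k=1}^{|I|}c_{I(k)}\prod_{l<k}g_{I(l)}+c_a\prod_{i\in I}g_i .$$

Thus $a$ is treated as a tentative sure-success option, as in BC-CC-UCBv2. The algorithm plays $I$, followed by the block in index order, until $a$ has failed $M$ times. It then freezes (1) for the block. After the last block, it plays a minimizer of $\psi_0$.

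**Theorem 5.** *For every $S\ge1$, this algorithm uses $S$ switches and has $R_T=O(L^2T^{1-1/h}\Lambda^{1/h})$ on every instance with known mean costs.*

For $S<L/2$, we have $h=\lceil L/S\rceil$, so the exponent matches Theorem 4. In particular, a single switch gives $\tilde\Theta(T^{1-1/L})$ for $L\ge3$.

**Proof sketch.** Every option ahead of $i$ in its block is at most as costly as $i$. If it also fails less often, it precedes $i$ in an optimal list. It then reduces the importance of $i$ by the same factor as it reduces the observations of $i$. Each remaining option reduces the observations by a factor no worse than $f_i$. Appendix E gives the proof.

### 5.3 Square-Root Regret with a Budget Independent of the Horizon

**Theorem 6.** *With known mean costs, there is an algorithm that uses $3L^2$ switches and has $R_T=O(L^3\sqrt{T\Lambda})$ on every instance.*

**Proof sketch.** The algorithm holds a list that respects all certified comparisons and otherwise puts options that fail often first. It switches when a new comparison is certified, or to promote an option whose uncertainty has become too costly. Each promotion replaces a normalized error $y$ by at most $\sqrt y$. In MAB, this recursion takes about $\log\log T$ steps. Here, observations at later positions and the small variance of near-sure options confine $y$ to a window $[64/\beta,\beta^{-L}]$ with $0<\beta\le1$. This window is crossed in $\lceil\log_2L\rceil$ steps, whatever $\beta$ is. Appendix F gives the algorithm and the proof.

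## 6 Limitations

First, our lower bounds concern algorithms that certify or switch rarely. They do not address the dependence on $L$ of the unrestricted minimax regret.

Second, the matching bounds agree only up to powers of $L$ and $\log T$, and we do not quantify the additive constant in Theorem 3.

Third, Theorems 5 and 6 require known mean costs and a known horizon. We do not determine the exponent for $L/2\le S<3L^2$, where Theorem 5 bounds it by $2/3$.

## 7 Conclusion

Options that rarely fail can hide the rest of a list for polynomially many rounds. For fixed $L$, this sets the regret exponent at $1-1/(2L)$ for BC-CC-UCBv2, and no algorithm with a bounded number of premature rounds does better. With known costs and $1\le S<L/2$ switches, it sets the exponent at $1-1/\lceil L/S\rceil$. The first loss can be avoided without giving up the boundary-gap bound, since CC-UCBv2 already satisfies that bound.

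## A Auxiliary Lemmas

We use two equivalent constructions of the process. The first draws all outcomes and costs in every round. The second gives each option independent outcome and cost *tapes*, whose $n$-th entries are revealed at its $n$-th observation.

**Lemma 1 (Prices).** *For real numbers $x_0,\dots,x_L$, let $\phi(x):=\mathbb E\min\{x_i:X_i=1\}$, where $X_0=1$. Every list $I$ satisfies*

$$\ell(I)\ge\sum_{i=0}^Lw_i(I)(c_i-\theta_ix_i)+\phi(x).$$

*Equality holds if $x$ is nondecreasing along $I\|(0)$ and $x_i\ge x_0$ for every unlisted $i$. In particular, $\ell^*\ge\phi(x)$ if $\theta_ix_i\le c_i$ for all $i$.*

*Proof.* The sum $\sum_iw_i(I)\theta_ix_i$ is the expected value of $x$ at the first success in $I\|(0)$. This value is at least the minimum over all successes, with equality under the stated conditions. ∎

**Lemma 2 (Perturbation).** *Let $\ell_f$ and $w_i^f$ denote loss and reach under failure probabilities $f$. If $f\le g$ coordinatewise, then*

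$$0\le\ell_g(I)-\ell_f(I)\le L\sum_{i=1}^Lw_i^f(I)(g_i-f_i).$$

*Proof.* Replace $f_i$ by $g_i$ one option at a time, from the last position to the first. Each step adds $w_i^f(I)(g_i-f_i)$ times the loss of the suffix after $i$, which lies in $[0,L]$. ∎

In the setting of Section 4, call round $t\ge2$ *good* if $|\hat\theta_{i,t}-\theta_i|\le u_{i,t}$ and $|\hat c_{i,t}-c_i|\le u_{i,t}$ for all $i$. The first claim below is Lemma 1 of Tamakoshi and Ito [2026].

**Lemma 3 (Good rounds).** *The expected number of rounds that are not good, including round 1, is at most $4L+1$. In a good round, $c_i-2u_{i,t}\le L_{i,t}\le c_i\le V_{i,t}$ and $\theta_ip_{i,t}\le c_i$. If also $p_{i,t}\le1$, then $c_i-\theta_ip_{i,t}\le4u_{i,t}$.*

*Proof.* By Hoeffding's inequality and a union bound over $N_{i,t}\le t$, round $t\ge2$ is not good with probability at most $4L/t^2$. The inequalities follow from the definitions and the identity $c_i-\theta_ip_{i,t}=(c_i-L_{i,t})+p_{i,t}(U_{i,t}-\theta_i)$. ∎

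**Lemma 4 (Concentration).** *In the setting of Section 5, the following hold with probability at least $1-1/T$.*

*(a) For all $i$ and $n\le T$, the failure frequency in the first $n$ observations satisfies $|\hat f_i^{1/2}-f_i^{1/2}|\le\sqrt{\Lambda/n}$.*

*(b) In every interval of rounds, every option $i$ is tested at least $\frac12\sum_tw_i(I_t)-\Lambda$ times, where the sum is over the interval.*

*Proof.* The Bernoulli KL divergence is at least $(\sqrt x-\sqrt y)^2$. By Chernoff's bound, each claim in (a) fails with probability at most $2e^{-\Lambda}$. If $Z\sim\mathrm{Ber}(w)$, then $\mathbb Ee^{w/2-Z}\le1$. Markov's inequality for the resulting supermartingale shows that each claim in (b) fails with probability at most $e^{-\Lambda}$. A union bound finishes the proof. ∎

## B Proof of Theorem 1

Let $\eta:=L/m$ and $\Delta:=1/(4\sqrt m)$. The definition of $m$ gives $\eta\le\Delta$ and $\eta\le T^{-1/L}$. In the reference instance, every option has $f_i=\eta$ and $\mathrm{Ber}(1/2)$ costs. Let $\mathbb P_j$ refer to the same instance with $f_j$ changed to 0.

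**Choosing the fallback.** Order all observations in time, starting with the initial ones. Let $G_j$ be the event that either $j$ has fewer than $m$ observations after round $T$, or every other option has failed before the $m$-th observation of $j$.

In the reference instance, with probability at least $1-Le^{-L}\ge1/2$, every outcome tape has a failure among its first $m$ entries. On this event, choose an option $j$ that is never seen to fail, if there is one. Otherwise, choose the option whose first failure is seen last.

Replacing the outcome tape of $j$ by successes does not change the run before its first failure. Hence $G_j$ holds in the modified run. For each fixed $j$, the modified run has law $\mathbb P_j$, so $\sum_j\mathbb P_j(G_j)\ge1/2$. Fix $j$ with $\mathbb P_j(G_j)\ge1/(2L)$.

**Changing its cost.** Obtain $\mathbb P_\pm$ from $\mathbb P_j$ by giving $j$ the cost distribution $\mathrm{Ber}(1/2\pm\Delta)$. Suppose that an event $E$ depends on the cost tape of $j$ only through its first $2m$ entries. The likelihood ratio of these entries has second moment $(1-4\Delta^2)^{-2m}\le2$ under $\mathbb P_\pm$. By the Cauchy–Schwarz inequality,

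$$\mathbb P_j(E)^2\le2\,\mathbb P_\pm(E).\tag{2}$$

Let $F$ be the event that $j$ has at least $2m$ observations after round $T$. Both $G_j\cap F$ and $F^c$ are events of this type.

**The expensive fallback.** Under $\mathbb P_+$, every $i\ne j$ has $\Delta_i^*=-\Delta+\eta(1/2+\Delta)<0$. On $G_j\cap F$, observations $m+1,\dots,2m$ of $j$ occur in $m$ distinct rounds that begin after all other options have failed. Each of these rounds is premature unless all $L-1$ other options are tested and fail in it. The expected number of rounds of the latter kind is at most $T\eta^{L-1}\le T^{1/L}$. Markov's inequality gives

$$\mathbb P_+(G_j\cap F)\le\frac{K+T^{1/L}}m\le\frac1{64L^2}.$$

By (2), $\mathbb P_j(G_j\cap F)\le1/(4L)$, and so $\mathbb P_j(F^c)\ge1/(4L)$. Applying (2) again gives $\mathbb P_-(F^c)\ge1/(32L^2)$.

**The cheap fallback.** Under $\mathbb P_-$, we have $\ell^*=1/2-\Delta$, and every list not starting with $j$ has loss at least $1/2$. On $F^c$, at least $T-2m\ge T/2$ rounds use such a list. Hence $R_T\ge\Delta T/(64L^2)$, as claimed. In this instance, $\Delta_i^*\in[\Delta,2\Delta]$ for all $i\ne j$. ∎

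## C Proof of Theorem 2

Let $z_t:=\min_{i\in\mathcal Z_t\cup\{0\}}c_i$, which is nondecreasing in $t$, and put $u_{0,t}:=0$. In a good round,

$$L_{b_t,t}\le z_t\le V_{*,t}\le L_{b_t,t}+2u_{b_t,t}.\tag{3}$$

**Certification.** Suppose that round $t$ is good and every option with $\theta_i<1$ has failed. Then $z_t=c^*$. An option with $\Delta_i^*<0$ lies in $\mathcal A_t$ and has $p_{i,t}\le\pi_i<c^*\le V_{*,t}$, so it lies in $P_t$. The only listed option that can be sure-success is $b_t$, which comes last. So the round is not premature, and Lemma 3 gives the bound $4L+1$.

**Per-round bound.** Fix a good round and omit the index $t$. Let $\Pi$ be the optimistic price of the first success in $P$, with $\Pi=\infty$ if there is none. Conditionally on the past,

$$\ell(I)=\sum_{i\in P}w_i(I)(c_i-\theta_ip_i)+\mathbb E[\Pi\mathbf 1\{\Pi<\infty\}]+\mathbb P(\Pi=\infty)(c_b+f_b).$$

Since $b$ has never failed, $f_b\le u_b$, and so $c_b+f_b\le L_b+3u_b\le z+3u_b$.

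Take $x_i=p_i$ for $i\in P$ and $x_i=z$ otherwise. Then $\theta_ix_i\le c_i$ for every $i$; for $i\in\mathcal A\setminus P$, this uses $z\le V_*<p_i$. Lemma 1 gives $\ell^*\ge\mathbb E\min\{\Pi,z\}$. With Lemma 3, we obtain

$$\mathrm{reg}(I_t)\le4\sum_{i=1}^Lw_i(I_t)u_{i,t}+d_t,\qquad d_t:=\mathbb E[(\Pi-z_t)_+\mathbf 1\{\Pi<\infty\}\mid\text{past}].\tag{4}$$

The first term sums to $O(L\sqrt{T\log T})$ in expectation, because $N_{i,t}$ increases at each test of $i$.

A finite $\Pi$ is at most $V_*\le1$. Moreover, if $i\in\mathcal A$ and $X_{i,t}=1$, a finite $\Pi$ is at most $p_i$, whether or not $i\in P$. Together with (3), these facts give

$$d_t\le\min\{1,2u_{b_t,t}\},\qquad d_t\le\theta_i(p_{i,t}-z_t)_++f_i\le(c_i-z_t)_++2f_i\quad(i\in\mathcal A_t).\tag{5}$$

**Levels.** Let $m_i$ be the position of the first failure on the outcome tape of $i$. If $b_t=0$, then $d_t=0$. Otherwise, define the *level* of round $t$ as the maximum of $N_{b_t,t}$ and all $m_i$ with $i\in\mathcal A_t$.

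Let $H$ be the event that $f_i(m_i-1)\le\log T$ whenever $f_i>0$. Then $\mathbb P(H^c)\le L/T$. For an integer $n\ge2$, let $D_n$ be the event that, for some option, some $s\ge n$ and some $r\le s$, the mean of its first $r$ costs has error greater than $\sqrt{1.5\log s/r}$. This event depends only on the cost tapes, and $\mathbb P(D_n)\le\sum_{s\ge n}2L/s^2\le4L/n$.

We claim that, on $H$, every good round $t\le T$ of level greater than $n$ satisfies

$$d_t\le\delta_n:=5\sqrt{\log T/n}+\mathbf 1\{D_n\}.\tag{6}$$

This follows from (5) if $D_n$ holds or $N_{b_t,t}>n$. Otherwise, some $i\in\mathcal A_t$ first failed in a round $s<t$ with $N_{i,s}=m_i-1\ge n$. Then $s\ge n$ and $i=b_s$. Since $D_n$ does not hold,

$$c_i\le L_{i,s}+2u_{i,s}\le z_s+2u_{i,s}\le z_t+2\sqrt{1.5\log T/n}.$$

On $H$, we also have $f_i\le\min\{1,\log T/n\}\le\sqrt{\log T/n}$. The second bound in (5) proves (6).

**Counting rounds of low level.** Let $C_n$ count the rounds of level at most $n$. We condition on the cost tapes throughout this step. Fix a set $A$ of options with $f_i>0$ and an option $b\in[L]\setminus A$. Let $C_{n,A,b}$ count those of these rounds with $\mathcal A_t=A$ and $b_t=b$.

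Whether a round is counted is determined by its past. In each counted round, $b$ is tested with probability at least $\prod_{i\in A}f_i$. There are at most $n$ such tests, and there are none unless $m_i\le n$ for all $i\in A$. Therefore

$$\mathbb E[C_{n,A,b}]\prod_{i\in A}f_i\le n\prod_{i\in A}(nf_i).$$

The factors $f_i$ cancel. Summing over $A$ and $b$ gives

$$\mathbb E[C_n\mid\text{cost tapes}]\le Ln(1+n)^{L-1}\le L(2n)^L.\tag{7}$$

**Completing (a).** If $T^{1/L}<4$, the claim follows from $R_T\le(L+1)T$. Otherwise, let $\nu\ge2$ be the largest power of two with $2\nu\le T^{1/L}$, and set $\delta_1:=1$. On $H$, the sum of $d_t$ over good rounds is at most

$$\sum_{n\in\{1,2,4,\dots,\nu/2\}}\delta_nC_{2n}+\delta_\nu T .$$

Each $\delta_n$ is a function of the cost tapes, with $\mathbb E\delta_n\le9L\sqrt{\log T/n}$. By (7), the term with index $n$ has expectation at most $9L^2(4n)^L\sqrt{\log T/n}$. These bounds grow geometrically and $(2\nu)^L\le T$, so the total is $O(L^2T\sqrt{\log T/\nu})$. The event $H^c$ and the rounds that are not good add $O(L^2)$. Since $\nu>T^{1/L}/4$, part (a) follows from (4).

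**Proof of (b).** Let $n_0:=\lfloor(K-4L-1)/L\rfloor$, so that $n_0+1\ge K/(6L)$. In rounds with $b_t\ne0$ and $N_{b_t,t}\le n_0$, define $P_t$ with $L_{b_t,t}$ in place of $V_{*,t}$. The terminal candidate is tested in at most $Ln_0$ of these modified rounds. The certification argument covers the other rounds, so the variant is $K$-certifying.

In a good modified round, the derivation of (4) applies with $z=L_{b_t,t}$ and gives $d_t=0$. In every other good round, (5) gives $d_t\le2\sqrt{1.5\log T/(n_0+1)}$. Hence $R_T=O(L\sqrt{T\log T}+L^2+T\sqrt{L\log T/K})$, which proves (b) because $K\le T$. ∎

## D Proof of Theorem 3

Constants in this section may depend on the instance. By Lemma 3, it suffices to consider good rounds.

For a listed option $i$, let $x_i$ be the smallest true price among $i$ and the options after it in $I_t\|(0)$. Let $x_i:=1$ for the other options, including 0. Then $\theta_ix_i\le c_i$ for all $i$, since unlisted options have $p_{i,t}>1$. Both parts of Lemma 1 apply and give

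$$\mathrm{reg}(I_t)\le\sum_{i=1}^Lw_i(I_t)(c_i-\theta_ix_i).$$

The list is sorted by optimistic prices, which are at most the true prices. So every listed $i$ has $x_i\ge p_{i,t}$, and

$$0\le c_i-\theta_ix_i\le4u_{i,t}=\sqrt{24\log t/N_{i,t}}.\tag{8}$$

**Options with $\Delta_i^*>0$.** If $w_i(I_t)>0$, then $x_i\le c^*$. Indeed, when $c^*<1$, a cheapest sure-success option is listed and cannot precede $i$. Hence $c_i-\theta_ix_i\ge\Delta_i^*$, and (8) forces $N_{i,t}\le24\log T/(\Delta_i^*)^2$. Summing (8) over the tests of $i$ and using $\sum_{n\le k}n^{-1/2}\le2\sqrt k$ gives $48\log T/\Delta_i^*$.

**Options with $\Delta_i^*\le0$.** If $c_i=0$, the contribution is zero. Otherwise, $0<\pi_i\le c^*$. Since $x_i$ takes finitely many values, (8) shows that the contribution vanishes unless $N_{i,t}\le A\log t$, for a constant $A$. It remains to prove $\sum_t\mathbb P(N_{i,t}\le A\log t)<\infty$.

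For $t\ge4$, let $E_t$ be the event that every sample mean based on $n\le t$ observations has error at most $0.9\sqrt{1.5\log(t/2)/n}$. Then $\mathbb P(E_t^c)\le4Lt(t/2)^{-2.43}$, which is summable.

Suppose that $E_t$ holds and $N_{i,t}\le A\log t$. Every round $s\in[t/2,t)$ is good and satisfies

$$U_{i,s}\ge\theta_i+0.1u_{i,s}\ge\theta_i+0.1\sqrt{0.75/A}.$$

Therefore $p_{i,s}\le c^*-\kappa$ for a constant $\kappa>0$, and $i$ is listed. A sure-success option $b$ ahead of $i$ satisfies $\kappa\le c_b-p_{b,s}\le4u_{b,s}$, so $N_{b,s}\le24\log t/\kappa^2$.

Let $A':=\max\{A,24/\kappa^2\}$. Consider a round $s\in[t/2,t)$ in which $X_{k,s}=0$ for all $k$ with $\theta_k<1$. It tests either $i$ or a sure-success option ahead of $i$, and that option has at most $A'\log t$ observations. So there are at most $LA'\log t$ such rounds.

The number of such rounds is binomial, with at least $t/2-1$ trials and success probability $\prod_{k:\theta_k<1}f_k>0$. The probability that it is at most $LA'\log t$ decays exponentially in $t$. This proves summability. ∎

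## E Proof of Theorem 5

The algorithm plays one list per block and one final list, so it uses $S$ switches. If $T<\Lambda$, the regret bound is trivial. Assume $T\ge\Lambda$, so that $\varepsilon\le1$. Note that $M\ge4\Lambda\varepsilon^{1-h}$.

**The good event.** Let $i$ be an option other than the first option $a$ of its block. Let $W_i$ consist of the options strictly between $a$ and $i$, so $|W_i|\le h-2$. While this block is treated, each failure of $a$ leads to a test of $i$ independently with probability $\prod_{j\in W_i}f_j$.

Suppose that $f_j>\varepsilon$ for all $j\in W_i$. Then $M\prod_{j\in W_i}f_j\ge4\Lambda$. By Chernoff's bound, except with probability $e^{-\Lambda}$, the block is never finished or is finished with

$$n_i\ge\frac M4\prod_{j\in W_i}f_j.\tag{9}$$

We assume this for all such $i$, and we assume Lemma 4(a). These assumptions fail with probability at most $2/T$. Every finished option then satisfies

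$$0\le g_i-f_i\le4\sqrt{f_i\Lambda/n_i}+4\Lambda/n_i,\tag{10}$$

where $n_i$ is its count when $g_i$ was frozen, and the upper bound is read as $\infty$ if $n_i=0$.

**The comparator.** Put $f_i':=\max\{f_i,\varepsilon\}$. Let $J$ be the optimal list for $f'$ described in Section 3, with ties broken by index, and let $w_i':=w_i^{f'}(J)$. If $j<i$ and $f_j'\le f_i'$, then $j$ precedes $i$ whenever $i\in J$, because $c_j\le c_i$. Hence

$$w_i'\le\prod_{j<i:\,f_j'\le f_i'}f_j'.\tag{11}$$

We claim that every finished option satisfies

$$w_i'(g_i-f_i)\le8\varepsilon.\tag{12}$$

If $i$ is first in its block, then $n_i\ge M\ge\Lambda/\varepsilon^2$, and (10) suffices. If some $j\in W_i$ has $f_j\le\varepsilon$, then (11) gives $w_i'\le\varepsilon$.

In the remaining case, split $W_i$ according to whether $f_j\le f_i'$. By (11), $\prod_{j\in W_i}f_j\ge w_i'(f_i')^{h-2}$. Now (9), $h\ge3$ and $f_i'\ge\varepsilon$ give

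$$\frac{w_i'\Lambda}{n_i}\le\frac{\varepsilon^{h-1}}{(f_i')^{h-2}}\le\frac{\varepsilon^2}{f_i'}\le\varepsilon,\qquad w_i'\sqrt{\frac{f_i\Lambda}{n_i}}\le\sqrt{\frac{f_i'w_i'\Lambda}{n_i}}\le\varepsilon .$$

With (10), this proves (12).

**Summing the regret.** Consider a phase with first option $a$ and chosen prefix $I$, where $a=0$ in the last phase. Let $g_i':=\max\{g_i,f_i'\}$ for finished options and $g_i':=f_i'$ otherwise.

Let $J_0$ be the longest prefix of $J$ that consists of finished options. The next element of $J\|(0)$ costs at least $c_a$, so $\psi_a(I)\le\psi_a(J_0)\le\ell_{g'}(J)$. By Lemma 2 and (12),

$$\ell_{g'}(J)\le\ell_{f'}(J)+8L^2\varepsilon\le\ell_{f'}(I^*)+8L^2\varepsilon\le\ell^*+9L^2\varepsilon .$$

Since $f\le g$ on finished options, the loss of the played list is at most $\psi_a(I)$ plus $L$ times the probability that $a$ is tested and fails. There are at most $LM$ such failures over all phases. Hence $R_T\le9L^2\varepsilon T+L^2M+2(L+1)=O(L^2\varepsilon T)$. ∎

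## F Proof of Theorem 6

We may again assume $T\ge\Lambda$. Put $\Gamma:=\sqrt{T\Lambda}$ and $n_0:=\lceil L^2\Gamma\rceil\ge\Lambda$.

### F.1 Algorithm

First test each option alone $n_0$ times, and freeze $g_i$ as in (1). Put $g_0:=0$. From then on, let $n_i$ be the current number of observations of $i$, and let $e_i:=\sqrt{g_i\Lambda/n_i}$. Since $g_i\ge\Lambda/n_0$, we have $e_i\le g_i$.

Let $[\underline\theta_i,\overline\theta_i]$ be the intersection of $[0,1]$ with all intervals $[\hat\theta_i-3e_i,\hat\theta_i+3e_i]$ computed so far, and put $\underline\theta_0=\overline\theta_0:=1$. On $\{0,\dots,L\}$, define

$$j\prec i\iff c_j\overline\theta_i<c_i\underline\theta_j,\qquad q_i:=\prod_{j\prec i}g_j .$$

While the intervals are nonempty, $\prec$ is a strict partial order that can only grow. A linear extension of $\prec$ defines a list by discarding 0 and everything after it. The algorithm repeats the following steps.

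1. **Hold.** Build a linear extension by repeatedly taking, among the minimal remaining elements, one with the largest $g_j$. Play it until, after $\tau$ rounds, either $\prec$ has changed or some $i\in[L]$ satisfies $\tau q_ie_i\ge64\Gamma$.
2. **Promote.** If $\prec$ has not changed, choose such an $i$. For $\tau$ rounds, play a linear extension in which exactly the elements $j\prec i$ precede $i$.

If an interval becomes empty or $3L^2$ switches have been made, the algorithm keeps its current list to the end.

### F.2 Analysis

We work on the event of Lemma 4, whose complement contributes at most $L+1$. By part (a), $|\hat\theta_i-\theta_i|\le2\sqrt{f_i\Lambda/n_i}+\Lambda/n_i\le3e_i$, so the intervals contain the true values. Also $f_j\le g_j$ and $\sqrt{f_j}\ge\sqrt{g_j}-2\sqrt{\Lambda/n_0}$. It follows that

$$g_j\ge64\Lambda/\Gamma\quad\Longrightarrow\quad f_j\ge\Big(1-\frac1{2L}\Big)g_j.\tag{13}$$

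**Regret of a linear extension.** Let $J$ be the list of a linear extension of the current order. For $i$ at or before 0, let $x_i$ be the maximum of $c_j/\overline\theta_j$ over all $j$ at or before $i$. For $i$ after 0, let $x_i:=1$.

If $j$ is at or before $i$, then $i\not\prec j$, so $\underline\theta_ic_j/\overline\theta_j\le c_i$. This gives $x_0=1$ and $\underline\theta_ix_i\le c_i$ for all $i$. Listed options also satisfy $c_i\le\overline\theta_ix_i$. Hence $c_i-\theta_ix_i\ge-6e_i$ for all $i\in[L]$, and $c_i-\theta_ix_i\le6e_i$ for $i\in J$.

Both $J$ and $I^*$ reach $i$ only after all $j\prec i$ have failed, which has probability at most $q_i$. Lemma 1, with equality for $J$, gives

$$\mathrm{reg}(J)\le12\sum_{i=1}^Lq_ie_i.\tag{14}$$

Before the last round of a hold, the order is unchanged and $(\tau-1)q_ie_i<64\Gamma$ for all $i$. Applying (14) at that time shows that the hold has regret $O(L\Gamma)$. The same bound applies to the promotion that follows it, if there is one.

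**Number of promotions.** Fix $i$ and define

$$\beta:=q_ig_i,\qquad y:=\frac{\Gamma e_i}{g_i\Lambda}=\frac{\Gamma}{\sqrt{g_i\Lambda n_i}}.$$

Both are nonincreasing in time. Suppose that $i$ is chosen for promotion after a hold of length $\tau$. From $\tau\le T$ and $e_i\le g_i$, we get $\beta\ge q_ie_i\ge64\Lambda/\Gamma$. Since $yn_i=\Gamma/e_i$, we also get

$$y\ge64/\beta,\qquad \tau q_i\ge64\,yn_i.\tag{15}$$

Let $k$ precede $i$ in the held extension. When $k$ was selected, some $j\preceq i$ was a minimal remaining element, so $g_k\ge g_j\ge\beta$. In particular, $k\ne0$. By (13), the held list reaches $i$ with probability at least $\beta^L/2$. Lemma 4(b) and $n_0\ge\Lambda$ give $n_i\ge\tau\beta^L/4$. Together with (15), this yields

$$y\le\beta^{-L}.\tag{16}$$

Every $j\prec i$ has $g_j\ge\beta$. So, by (13), the promotion list reaches $i$ with probability at least $q_i/2$. After a completed promotion, the new count of $i$ is at least $\tau q_i/4\ge yn_i$. The new value of $y$ is therefore at most $\sqrt y$.

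Let $\beta_1\le1$ be the value of $\beta$ at the first promotion of $i$. At promotion number $r+1$, (15) and (16) give

$$64/\beta_1\le y\le\beta_1^{-L/2^r}.$$

This requires $2^r<L$. Hence each option is promoted at most $\lceil\log_2L\rceil$ times.

**Completing the proof.** The order changes at most $L(L+1)/2$ times. Every hold except the last ends with such a change or with a promotion. The number of switches is therefore at most

$$L+\frac{L(L+1)}2+2L\lceil\log_2L\rceil<3L^2,$$

so the budget is never exhausted. The initial tests contribute at most $2Ln_0=O(L^3\Gamma)$, and each of the $O(L^2)$ later segments contributes $O(L\Gamma)$. Thus $R_T=O(L^3\sqrt{T\Lambda})$. ∎
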